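# The Arithmetic of Fair Recommendations: How Many Distinct Lists a Fair Matrix Can Have

Claude

*Autonomous unpublished manuscript*

**Abstract** A recommendation matrix is ε-fair if every predictor of a user's sensitive attribute from that user's list has balanced error above ε. When all lists are distinct, the FaiRecSys algorithm of Edizel et al. stops at a level determined by $b_0 \bmod b_1$, where $b_0\ge b_1$ are the group sizes. We determine what any method can achieve beyond that level.

Let $\delta=1-2\varepsilon$. For one binary attribute, the largest number of distinct lists in an ε-fair matrix is exactly $\min_r (r+\lceil \delta b_0b_1/r\rceil)-1$, where $r$ ranges over the successive divisors in Euclid's algorithm on $(b_0,b_1)$. For inputs with distinct lists, this gives the exact number of users who must be affected.

We then consider $m$ attributes with $c$ values each, protecting every pair of values. Let $d=m(c-1)$, and assume that there are $N\ge 24d/\delta$ users and that every value has frequency at least $1/(4c)$. Up to absolute constants, the number of lists that the worst population admits is $N\max\{\delta,\ \delta^{d/(d+1)}/(c\sqrt m)\}$. For binary attributes, as $\delta\to0$ and $\delta N/m\to\infty$, there is a sharp threshold at $m\sim2\ln(1/\delta)/\ln\ln(1/\delta)$. Above it, giving one common list to all but about $\delta N$ users is asymptotically optimal in the worst case.

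**Keywords:** Recommender systems; Price of fairness; Lower bounds; Diophantine approximation

## 1 Introduction

Recommender systems are meant to treat users individually, but a list that is specific to one user can disclose that user's gender, age or ethnicity. To hide such attributes, users must share lists, and the users who share a list must resemble the population. It is natural to ask how much personalization survives this requirement.

Edizel, Bonchi, Hajian, Panisson and Tassa [9] formalized the requirement as *ε-fairness*, and defined its *price* as the distance to the nearest fair matrix. Their algorithm, FaiRecSys, is optimal among solutions that never change the best predictor. In the typical case where all input lists differ, their Lemma 4 shows that such solutions reach the level

$$\varepsilon_0=\frac{b_0-(b_0\bmod b_1)}{2b_0}.$$

They do not determine the unrestricted optimum. They also leave two extensions open: attributes with more than two values, and several simultaneous attributes.

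### 1.1 Motivating example

The MovieLens data in [9] has 4331 men and 1709 women. FaiRecSys can give each woman's list to two men. That leaves 1709 triples and 913 lone men, with balanced error $\varepsilon_0\approx0.3946$.

One can continue by changing the best predictor. Attaching each lone man to a different triple gives 913 quadruples and 796 triples, and the error rises to 0.4509. Merging each triple with a quadruple gives 796 classes of seven and 117 quadruples, and the error rises to 0.4937.

The numbers 1709, 913, 796, 117 come from Euclid's algorithm. We show that every partition along this process is optimal.

### 1.2 Paper contributions and roadmap

- **One binary attribute.** We find the exact trade-off between fairness and the number of distinct lists, for all group sizes (Theorem 1). It gives the exact price for unique recommendations when affected users are counted, and a sharp square-root law (Corollary 1).
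- **Many attributes and values.** For sufficiently large populations with no rare value, we determine the worst-case number of lists up to absolute constants, jointly in $N,\delta,m$ and $c$ (Theorem 2).
- **A threshold.** For binary attributes and $\delta\to0$, under the same kind of assumptions, we locate the number of attributes beyond which a trivial solution is asymptotically optimal in the worst case (Theorem 3).

The limits on the number of lists concern only the output matrix. They therefore apply to pre-processing and in-processing methods as well as to post-processing.

Section 2 discusses earlier work, and Section 3 gives the definitions. Section 4 states the results, and Section 5 evaluates the exact formula on the populations of [9]. All proofs are in Appendix A.

## 2 Related work

Measuring bias by the balanced error of a predictor is due to Feldman et al. [11]. The closest work to ours is [9], whose model we use. Zhao and Gordon [16] bound the accuracy lost by fair representations when base rates differ. Our obstruction needs no target variable, since it comes from the indivisibility of users.

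Related partitions appear in $t$-closeness anonymization [12] and in the fairlet decompositions of Chierichetti et al. [6]. It is known that exact proportionality forces a single class when the group sizes are coprime. Arutyunova et al. [1] avoid this by discarding outliers, while Bera et al. [3] and Bercea et al. [4] allow a small additive violation per cluster. Barman [2] constructs approximately representative classes of equal size for overlapping groups.

In discrepancy theory, $m$ sets can be split evenly among any number of classes with error $O(\sqrt m)$ per class [8], and this is tight [13]. A guarantee of constant or larger error per class yields only order $\delta N$ lists. Conversely, lower bounds for even splits do not apply here, because our class sizes are free. We use that freedom to make the error per class tend to zero at the optimal rate. We know of no earlier determination of this trade-off.

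Several of our tools are classical. The merging rule in Algorithm 1 is essentially Bjorklund's procedure for Euclidean rhythms (see [7]); our contribution is its optimality for this problem. Lemma 3 combines Dirichlet's pigeonhole argument [5] with orderings that have bounded partial sums, as in applications of the Steinitz lemma [10]. Lemma 4 combines the volume argument of metric Diophantine approximation [5] with Hadamard matrices, the standard source of discrepancy lower bounds [15].

## 3 Problem statement

A *recommendation matrix* $C$ assigns a list of $k$ items to each user in a set $U$ of $N$ users. We assume that at least $N$ different lists are available.

**Definition 1** A *population* is a set $U$ with attributes $a_1,\dots,a_m:U\to\{0,\dots,c-1\}$, where $c\ge2$ and every value is attained. Write
$$U_{j,v}=a_j^{-1}(v),\qquad N_{j,v}=|U_{j,v}|,\qquad p_{j,v}=N_{j,v}/N,\qquad d=m(c-1).$$
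The population is *balanced* if $p_{j,v}\ge1/(4c)$ for all $j,v$.

**Definition 2** Let $0<\varepsilon<1/2$. A predictor for values $v\ne v'$ of attribute $j$ is any map from lists to $\{v,v'\}$. Its *balanced error rate* (BER) is the average of its error rates on $U_{j,v}$ and $U_{j,v'}$. The matrix is *ε-fair* if every predictor, for all $j,v,v'$, has BER greater than ε.

For $m=1$ and $c=2$ this is the definition of [9]. Our extension applies it to each pair of values of each attribute.

**Definition 3** [9] The *price of ε-fairness* for $C$ is its least distance from an ε-fair matrix. Under $\mu_1$, distance is the number of users whose list changes. Under $\mu_2$, it is the total number of replaced items.

Throughout, $\delta=1-2\varepsilon\in(0,1)$.

## 4 Analysis and algorithms

### 4.1 Characterizing the price

For a partition $\mathcal P$ of $U$ into nonempty classes, let

$$\mathrm{TV}_{j,v,v'}(\mathcal P)=\frac12\sum_{A\in\mathcal P}\left|\frac{|A\cap U_{j,v}|}{N_{j,v}}-\frac{|A\cap U_{j,v'}|}{N_{j,v'}}\right|.$$

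**Definition 4** A partition is *fair* if all these quantities are less than δ. The *capacity* $K^*$ of a population is the largest number of classes in a fair partition.

**Lemma 1** *(a) A matrix is ε-fair if and only if grouping users by their lists gives a fair partition. Hence $K^*$ is the largest number of distinct lists in an ε-fair matrix.*

*(b) The price under $\mu_1$ is at most $N-K^*$, with equality if the input lists are distinct. The price under $\mu_2$ is at most $k(N-K^*)$, with equality if the input lists are pairwise disjoint.*

Part (a) restates Theorems 1 and 2 of [9]. By part (b), each bound on $K^*$ below is also a bound on the worst-case price under both metrics.

### 4.2 An optimal solution for one binary attribute

Let $m=1$ and $c=2$, with $b_0$ men and $b_1\le b_0$ women. Put $r_0=b_0$, $r_1=b_1$ and $r_{i+1}=r_{i-1}\bmod r_i$. Let $R$ be the set of positive $r_i$ with $i\ge1$.

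**Algorithm 1** Euclidean merging

*Input:* a target $K$ with $1\le K\le N$. The algorithm halts as soon as $K$ classes remain.

1. Form a pile of $b_0$ singleton men and a pile of $b_1$ singleton women.
2. While both piles are nonempty, perform a *round*. Designate the smaller pile, breaking ties arbitrarily. Each of its classes in turn absorbs one class from the other pile.
3. Merge the remaining classes arbitrarily, two at a time.

**Theorem 1** *For every $1\le K\le N$, the minimum of $\mathrm{TV}$ over partitions into $K$ classes is*
$$\frac1{b_0b_1}\max\Big\{0,\ \max_{r\in R}r(K-r)\Big\},$$
*and Algorithm 1 attains it. Consequently,*
$$K^*=\min_{r\in R}\left(r+\left\lceil\frac{\delta b_0b_1}{r}\right\rceil\right)-1.\tag{1}$$

For distinct input lists, an optimal repair under $\mu_1$ is thus obtained by running Algorithm 1 with $K=K^*$ and giving each class the list of one member.

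**Corollary 1** *(a) We have $K^*\ge2\sqrt{\delta b_0b_1}-1$, with equality whenever $\sqrt{\delta b_0b_1}\in R$.*

*(b) If $\varepsilon<\varepsilon_0$, then $N-K^*=\lfloor2\varepsilon b_0\rfloor+1$.*

Each move used for Lemma 4 of [9] raises the BER by $1/(2b_0)$. Part (b) therefore shows that, for distinct lists and below $\varepsilon_0$, those moves are optimal under $\mu_1$ among all solutions. The level $\varepsilon_0$ is where the second term of (1), if there is one, takes over from the first.

### 4.3 Extending the analysis to several attributes and values

**Theorem 2** *Let $m\ge1$, $c\ge2$ and $N\ge24d/\delta$, and put*
$$\Phi=\max\left\{\delta,\ \frac{\delta^{d/(d+1)}}{c\sqrt m}\right\}.$$

*(a) Every balanced population has $K^*\ge\Phi N/100$.*

*(b) Some balanced population has $K^*\le2400\,\Phi N$.*

Part (a) assumes nothing about correlations between attributes. Protecting $m$ binary attributes simultaneously gives the exponent $m/(m+1)$. Treating them as one attribute with $2^m$ values gives the exponent $1-2^{-m}$.

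The two terms of Φ come from different constructions. The first gives one list to almost everybody.

**Lemma 2** *Every population has a fair partition with at least $\delta N-d$ classes, at most one of which is not a singleton.*

The second finds many classes whose composition is correct to within a small fraction of one user. Define the *surplus*
$$\Delta_{j,v}(A)=|A\cap U_{j,v}|-p_{j,v}|A|.$$

**Lemma 3** *Let $0<\eta\le1/2$, and let $K$ be an integer with $1\le K\le N\big(\eta/(8\sqrt{2m})\big)^d$. Every population has a partition into $K$ classes in which $|\Delta_{j,v}(A)|<2\eta$ for all $A,j,v$.*

For part (b) we build a population in which no small set is that accurate.

**Lemma 4** *Let $N\ge24d$ and $0<\eta\le1/6$. There are a balanced population and probability vectors $\tilde p_1,\dots,\tilde p_m$ with the following properties. First, $\sum_v|N_{j,v}-N\tilde p_{j,v}|\le2d$ for each $j$. Second, every nonempty set $A$ of at most $\big((c-1)\sqrt m/(200\eta)\big)^d$ users satisfies*
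$$\iota(A):=\frac1m\sum_{j,v}\Big||A\cap U_{j,v}|-\tilde p_{j,v}|A|\Big|\ge\eta.$$

### 4.4 The case of many binary attributes

**Theorem 3** *Let $c=2$ and fix $\xi\in(0,1)$. Let $\delta\to0$, with $m$ and $N$ depending on δ so that $\delta N/m\to\infty$. Let $K_{\min}$ be the least capacity of a balanced population, and put*
$$m_0=\frac{2\ln(1/\delta)}{\ln\ln(1/\delta)}.$$

*(a) If $m\le(1-\xi)m_0$, then $K_{\min}/(\delta N)\to\infty$.*

*(b) If $m\ge(1+\xi)m_0$, then $K_{\min}/(\delta N)\to1$.*

Above the threshold, the solution of Lemma 2 is therefore optimal in the worst case, including its leading constant.

## 5 Numerical illustration

Table 1 evaluates (1) for the group sizes reported in [9]. No new experiments are involved. The sizes and divisors are:

- MovieLens: $(b_0,b_1)=(4331,1709)$ and $R=\{1709,913,796,117,94,23,2,1\}$.
- Reddit: $(b_0,b_1)=(20371,11777)$ and $R=\{11777,8594,3183,2228,955,318,1\}$.

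| ε | MovieLens $K^*$ | Price | Reddit $K^*$ | Price |
|---|---|---|---|---|
| 0.25 | 3874 | 2166 | 21962 | 10186 |
| 0.30 | 3441 | 2599 | 19760† | 12388 |
| 0.40 | 2534† | 3506 | 14177† | 17971 |
| 0.45 | 1723† | 4317 | 10720† | 21428 |
| 0.49 | 981† | 5059 | 4381† | 27767 |
| 0.499 | 243† | 5797 | 1457† | 30691 |

Table 1: Capacity, and price under $\mu_1$ for distinct input lists. A dagger marks a level that FaiRecSys cannot reach.

According to [9], the input lists are distinct in all their settings except Reddit with $k=10$. In that setting the listed prices are upper bounds.

## 6 Conclusions

The remainder in the guarantee of FaiRecSys marks the first step of Euclid's algorithm, and the later steps give the whole optimal trade-off. With more attributes or values, simultaneous Diophantine approximation governs the worst case over large balanced populations.

Our limits concern a fixed matrix and unrestricted predictors. They do not apply when only a restricted class of predictors, such as random forests, must be defeated. We have not optimized the constants in Theorem 2, and we do not know a counterpart of (1) for two attributes or for three values.

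## A Proofs

When $j$ is fixed, we write $P_v(A)=|A\cap U_{j,v}|/N_{j,v}$. Thus
$$P_v(A)=\frac{|A|}{N}+\frac{\Delta_{j,v}(A)}{N_{j,v}}.\tag{2}$$

### A.1 Proof of Lemma 1

A predictor chooses one value per class. The least BER is therefore
$$\frac12\sum_A\min\{P_v(A),P_{v'}(A)\}=\frac{1-\mathrm{TV}_{j,v,v'}}2,$$
which proves (a).

Take a fair partition with $K^*$ classes, and give each class the input list of one member. Classes that receive the same list merge, which cannot increase any TV. At most $N-K^*$ users are affected, giving both upper bounds in (b).

Conversely, let $A$ be a class of an ε-fair output. If the input lists are distinct, at least $|A|-1$ members of $A$ are affected. If they are disjoint, the members of $A$ keep at most $k$ items in total, so at least $k(|A|-1)$ items are replaced. Summing over at most $K^*$ classes proves both equalities. □

### A.2 Proof of Theorem 1

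Describe a class by its composition $\mathbf z=(z_0,z_1)$, the numbers of men and women in it. Put
$$D(\mathbf z)=b_1z_0-b_0z_1=\det(\mathbf z,(b_0,b_1)).$$
The values of $D$ sum to zero over any partition. Hence, for either sign σ,
$$b_0b_1\,\mathrm{TV}=\sum_{\text{classes}}\max\{0,\sigma D(\mathbf z)\}.\tag{3}$$

*Invariant.* At the start of a round, one pile has $s$ classes of composition $\mathbf x$, and the other has $r\le s$ classes of composition $\mathbf y$. The vectors $\mathbf x,\mathbf y$ are nonnegative and form a basis of $\mathbb Z^2$.

This holds initially. A round produces $s-r$ classes $\mathbf x$ and $r$ classes $\mathbf x+\mathbf y$, so it persists. The pile sizes follow the subtractive Euclidean algorithm, so the values taken by $r$ are exactly the elements of $R$.

Let $\sigma=\det(\mathbf x,\mathbf y)=\pm1$. Since $(b_0,b_1)=s\mathbf x+r\mathbf y$,
$$\sigma D(\mathbf x)=r,\qquad\sigma D(\mathbf y)=-s.$$

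*Value of the algorithm.* After $i$ merges of the round, where $0\le i\le r$, there are $K=s+r-i$ classes. As $\sigma D(\mathbf x+\mathbf y)=r-s\le0$, only the $s-i$ classes $\mathbf x$ contribute to (3). Their total is $r(s-i)=r(K-r)$. The last round ends with $K=r$ and $\mathrm{TV}=0$, and further merges keep $\mathrm{TV}=0$.

*Lower bound.* Fix $r\in R$ and a round in which it occurs. Take any partition into $K$ classes, and write each composition as $\mathbf z=\alpha\mathbf x+\beta\mathbf y$ with integers $\alpha,\beta$. We claim that
$$\max\{0,\sigma D(\mathbf z)\}\ge r(1-\beta).$$
This is clear if $\beta\ge1$. If $\beta\le0$, then $\alpha\ge1$, because $\mathbf z$ is nonnegative and nonzero. In that case $\sigma D(\mathbf z)=\alpha r-\beta s\ge r-\beta r$.

The compositions sum to $s\mathbf x+r\mathbf y$, so the coefficients β sum to $r$. By (3), $b_0b_1\mathrm{TV}\ge r(K-r)$. This holds for every $r\in R$, and the algorithm attains either one of these bounds or zero. That proves the first statement.

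Finally, the minimum is below δ exactly when $K<r+\delta b_0b_1/r$ for all $r\in R$. The condition for $r=b_1$ already implies $K<N$, so (1) follows. □

### A.3 Proof of Corollary 1

Put $X=\delta b_0b_1$. Part (a) follows from $r+X/r\ge2\sqrt X$, with equality at $r=\sqrt X$.

For (b), the assumption gives $X>b_1(b_0\bmod b_1)\ge b_1r$ for every $r\in R\setminus\{b_1\}$. Hence
$$\Big(r+\frac Xr\Big)-\Big(b_1+\frac X{b_1}\Big)=(b_1-r)\Big(\frac X{rb_1}-1\Big)\ge0.$$
So $K^*=b_1+\lceil\delta b_0\rceil-1$, which is equivalent to the claim. □

### A.4 Proof of Lemma 2

Fix $0<\theta<\delta$. Consider the vectors $x\in[0,1]^U$ with $\sum_{u\in U_{j,v}}x_u=\theta N_{j,v}$ for all $j,v$. This polytope contains the constant vector θ, and its equations have rank at most $d+1$. A vertex therefore has at most $d+1$ fractional coordinates.

Let $S$ be the set of its coordinates equal to 1. Then $|S|\ge\theta N-d-1$, and $P_v(S)\le\theta$ for all $j,v$. The partition consisting of $U\setminus S$ and the singletons of $S$ has
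$$\mathrm{TV}_{j,v,v'}=\tfrac12\big(P_v(S)+P_{v'}(S)+|P_v(S)-P_{v'}(S)|\big)\le\theta<\delta.$$
It has at least $\theta N-d$ classes. Since there are finitely many partitions, letting $\theta\to\delta$ completes the proof. □

### A.5 Proof of Lemma 3

*Coordinates.* Define $z(u)\in\{0,1\}^d$ by setting $z_{j,i}(u)=1$ exactly when $a_j(u)\ge i$, for $1\le i\le c-1$. Let $\bar z$ be its population mean, and put $E(A)=\sum_{u\in A}(z(u)-\bar z)$. With the convention $E_{j,0}=E_{j,c}=0$,
$$\Delta_{j,v}=E_{j,v}-E_{j,v+1}.\tag{4}$$
The linear map $T:E\mapsto(\Delta_{j,v})_{j,\,v\ge1}$ on $\mathbb R^d$ is triangular with determinant 1.

*A representative subpopulation with few types.* Call the distinct values of $z(u)$ types. There are at most $c^m\le2^d$ of them. Let $n_t$ be the number of users of type $t$, and let $y_t$ be their common value of $z(u)-\bar z$.

The vector $(n_t)$ belongs to the cone $\{\lambda\ge0:\sum_t\lambda_ty_t=0\}$. By Carathéodory's theorem, the support of any nonzero element of this cone contains the support of a nonzero element with at most $d+1$ positive entries. Subtracting the largest multiple of the latter that preserves nonnegativity shrinks the support.

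Repeating this writes $(n_t)$ as a sum of at most $2^d$ such elements. One of them, λ, satisfies
$$0\le\lambda_t\le n_t,\qquad\sum_t\lambda_ty_t=0,\qquad|\operatorname{supp}\lambda|\le d+1,\qquad\sum_t\lambda_t\ge N/2^d.$$

*An ordering.* For each $t\in\operatorname{supp}\lambda$, take $\lceil\lambda_t\rceil\le n_t$ users of type $t$. Give them the times $0,1/\lambda_t,2/\lambda_t,\dots$, all of which are below 1. Sort the chosen users by time, breaking ties arbitrarily. There are at least $N/2^d$ nonempty prefixes.

If a prefix $S$ ends at time τ, its number $h_t$ of users of type $t$ lies in $[\tau\lambda_t,\tau\lambda_t+1]$. Therefore
$$E(S)=\sum_t(h_t-\tau\lambda_t)y_t\ \in\ Z:=\sum_{t\in\operatorname{supp}\lambda}[0,1]\,y_t.$$

*Pigeonhole.* Tile $\mathbb R^d$ by half-open cubes of side $\eta\le1/2$. The cubes that meet $Z$ lie in $Z+[-\frac12,\frac12]^d$, which is a zonotope with at most $2d+1$ generators. The volume of a zonotope is the sum of the absolute determinants of all $d$-subsets of its generators [14].

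We compute these determinants after applying $T$. For each attribute, the corresponding block of $Ty_t$ is part of a unit vector minus a probability vector, so $\|Ty_t\|_2\le\sqrt{2m}$. The image of a coordinate vector has norm at most $\sqrt2$. By Hadamard's inequality, the volume is at most
$$\binom{2d+1}{d}(2m)^{d/2}\le(4\sqrt{2m})^d.$$

Thus at most $(4\sqrt{2m}/\eta)^d$ cubes meet $Z$. One of them contains $E(S)$ for at least $K$ nonempty prefixes $S_1\subset\dots\subset S_K$.

Take the classes $S_{l+1}\setminus S_l$ for $1\le l<K$, together with $U\setminus(S_K\setminus S_1)$. All are nonempty. Since $E$ is additive and $E(U)=0$, each class has $\|E(A)\|_\infty<\eta$. The lemma follows from (4). □

### A.6 Proof of Lemma 4

Put $g=c-1$. Steps 1–3 allow arbitrary Hadamard orders and any $\eta>0$, because they are used again for Theorem 3.

**Step 1: gadgets.** Let $H$ be a Hadamard matrix of order $n\ge2$, indexed by $0,\dots,n-1$, whose row 0 and column 0 are all ones. Define $w_t\in\{0,1\}^{n-1}$ by $w_t(j)=(1-H_{tj})/2$ for $j\ge1$.

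By orthogonality, $w_0=0$, every other $w_t$ has $n/2$ ones, $\sum_tw_t=\frac n2\mathbf 1$, and
$$\sum_{j\ge1}H_{tj}w_{t'}(j)=-\frac n2\,[t=t']\qquad(t\ne0).\tag{5}$$

Let Λ be the lattice generated by the $w_t$. Subtracting row 0 of $H$ from the other rows shows that $\det\Lambda=n^{n/2}/2^{n-1}$. The lattice $\Lambda'=\Lambda+\mathbb Z\mathbf 1$ contains Λ with index at most $n/2$.

A *gadget of order $n$* defines $n-1$ attributes. It has cells $(i,t)$ for $1\le i\le g$ and $0\le t<n$. A user in cell $(i,t)$ has value $i-1+w_t(j)$ for attribute $j$. Give this cell the weight
$$\pi_{i,t}=\frac{1+\theta_{i,t}-\theta_{i,t+1}}{gn}\in\left[\frac2{3gn},\frac4{3gn}\right],$$
where $\theta_{i,0}=\theta_{i,n}=0$ and the other $\theta_{i,t}$ are independent and uniform on $[0,1/3)$. Note that $\sum_t\pi_{i,t}=1/g$.

Let $\tilde p_{j,v}$ be the total weight of the cells in which attribute $j$ has value $v$. There are $n/2$ or $n$ such cells, so
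$$\frac1{3g}\le\tilde p_{j,v}\le\frac4{3g}.\tag{6}$$

We use independent gadgets of orders $n_1\ge n_2\ge\cdots$, with $\sum_\beta(n_\beta-1)=m$. Each user will occupy one cell in every gadget. Define ν by $\nu^m=\prod_\beta n_\beta^{\,n_\beta-1}$.

**Step 2: sets of intermediate size.** Let $0<\gamma\le1$. We claim that the weights can be fixed so that, however users are placed in cells,
$$\gamma gn_1\le|A|\le\left(\frac{\gamma g\sqrt\nu}{50\eta}\right)^d\quad\Longrightarrow\quad\iota(A)\ge\eta.\tag{7}$$

Use the coordinates $z$ of A.5, and let $\tilde z_{j,i}=\sum_{v\ge i}\tilde p_{j,v}$. Fix a gadget of order $n$ and a level $i$, and consider the corresponding block of $n-1$ coordinates. This block of $z(u)$ is $0$, $\mathbf 1$ or some $w_t$, so it lies in $\Lambda'$. The same block of $\tilde z$ is
$$\frac{g-i}g\mathbf 1+\sum_t\pi_{i,t}w_t=\text{const}+\frac1{gn}\sum_{t=1}^{n-1}\theta_{i,t}(w_t-w_{t-1}).$$

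Fix an integer $q\ge\gamma gn_1$, and let $\kappa=q/(3gn)\ge\gamma/3$. The vectors $w_t-w_{t-1}$ form a basis of Λ. So the block of $q\tilde z$ is uniform on a translate of a fundamental parallelepiped of Λ, scaled by κ.

Each coset of $\Lambda'$ meets this region in at most $\frac n2\lceil\kappa\rceil^{n-1}$ points. Modulo $\Lambda'$, the block therefore has Lebesgue density at most
$$\frac n2\left(\frac{\lceil\kappa\rceil}{\kappa}\right)^{n-1}\frac{2^{n-1}}{n^{n/2}}\le\left(\frac9{\gamma\sqrt n}\right)^{n-1}.$$
Here we used $\lceil\kappa\rceil/\kappa\le\max\{2,1/\kappa\}\le3/\gamma$ and $\sqrt n/2\le(3/2)^{n-1}$.

Let $\mathcal L$ be the product of the lattices $\Lambda'$ over all gadgets and levels. The blocks are independent, so $q\tilde z$ has density at most $(9/(\gamma\sqrt\nu))^d$ modulo $\mathcal L$.

Suppose that some set of $q$ users, under some placement, has $\iota(A)<\eta$. Since $\sum_{u\in A}z(u)\in\mathcal L$, we get $q\tilde z\in\mathcal L+B$, where $B=\{E:\|TE\|_1<\eta m\}$. Moreover,
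$$\operatorname{vol}B=\frac{(2\eta m)^d}{d!}\le\left(\frac{2e\eta}g\right)^d.$$
As $18e<49$, the event $q\tilde z\in\mathcal L+B$ has probability at most $(49\eta/(\gamma g\sqrt\nu))^d$. The sum over all $q$ in the range of (7) is at most $(49/50)^d<1$. This proves the claim, and we fix such weights.

**Step 3: placing the users.** In each gadget, distribute the $N$ users so that cell $(i,t)$ receives $\lfloor N\pi_{i,t}\rfloor$ or $\lceil N\pi_{i,t}\rceil$ of them. Since $n_1\le2m$,
$$\sum_v|N_{j,v}-N\tilde p_{j,v}|\le gn_1\le2d.$$
By (6) and $N\ge24d$, we also have $N_{j,v}\ge N/(3g)-n_1\ge N/(4g)$. The population is thus balanced.

**Step 4: choosing the orders.** Let $M_\beta$ be the number of attributes not covered by gadgets $1,\dots,\beta-1$. While $M_\beta>0$, take $n_\beta$ to be the largest power of two with $m_\beta:=n_\beta-1\le M_\beta$. Then $m_\beta\ge M_\beta/2$. In particular,
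$$m_1\ge m/2,\qquad\sum_\beta\beta m_\beta=\sum_\beta M_\beta\le2m.$$
Jensen's inequality gives
$$\sum_\beta\frac{m_\beta}m\log_2\frac{2^{-\beta}m}{m_\beta}\le\log_2\sum_\beta2^{-\beta}\le0.$$
Hence $\sum_\beta\frac{m_\beta}m\log_2\frac m{m_\beta}\le2$, and so $\nu\ge m/4$. With $\gamma=1/2$, statement (7) covers every set in the lemma that has at least $gn_1/2$ users.

**Step 5: small sets.** Write $n=n_1$, and let $1\le q=|A|\le gn/2$. Put $\tilde\Delta_{j,v}=|A\cap U_{j,v}|-q\tilde p_{j,v}$. These numbers sum to zero over $v$, so $\sum_v|\tilde\Delta_{j,v}|\ge2\max_v|\tilde\Delta_{j,v}|$.

Let $h_t$ count the users of $A$ in cell $(g,t)$ of the first gadget, and put $x_t=h_t-q\pi_{g,t}$. For the attributes of that gadget, $\tilde\Delta_{j,g}=\sum_tx_tw_t(j)$. By (5),
$$\sum_{j=1}^{n-1}|\tilde\Delta_{j,g}|\ge\frac n2|x_t|\qquad(t\ne0).\tag{8}$$

At least one of the following cases applies.

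- *$q\le g/2$.* For each attribute, some value occurs in $A$. By (6), it has $\tilde\Delta_{j,v}\ge1/3$. Hence $\iota(A)\ge2/3$.
- *$q>g/2$ and $h_t=0$ for all $t\ne0$.* No attribute of the first gadget takes the value $g$ on $A$. By (6), $|\tilde\Delta_{j,g}|\ge1/6$ for at least $m/2$ attributes. Hence $\iota(A)\ge1/6$.
- *$h_t\ge1$ for some $t\ne0$.* Then $x_t\ge1/3$, and (8) gives $\iota(A)\ge n/(3m)\ge1/6$.

In every case $\iota(A)\ge\eta$. □

### A.7 Proof of Theorem 2

(a) Put
$$\rho=8\sqrt{2m},\qquad x=\left(\frac\delta{8c\rho}\right)^{d/(d+1)},\qquad\eta=\frac\delta{8cx}.$$
Then $x=(\eta/\rho)^d$ and $x\ge\delta^{d/(d+1)}/(91c\sqrt m)$. Lemma 2 gives $K^*\ge\frac{23}{24}\delta N\ge23$.

Suppose that $x>\delta$. Then $\eta<1/2$, and Lemma 3 applies with $K=\lfloor xN\rfloor$. By (2) and balance, the resulting partition satisfies
$$\mathrm{TV}_{j,v,v'}<\frac K2\cdot4\eta\cdot\frac{4c}N\le8cx\eta=\delta.$$
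Since $xN\ge24$, we get $K^*\ge\lfloor xN\rfloor\ge\frac{23}{24}xN$.

Whether or not $x>\delta$, it follows that $K^*\ge\frac{23}{24}\max\{\delta,x\}N\ge\Phi N/100$.

(b) We first bound the total surplus of a fair partition. By (2),
$$\frac{\Delta_{j,v}(A)}{N_{j,v}}=\sum_{v'\ne v}p_{j,v'}\big(P_v(A)-P_{v'}(A)\big).$$
Thus $\sum_A|\Delta_{j,v}(A)|\le2\delta Np_{j,v}(1-p_{j,v})$. Sum over $v$, using $\sum_vp_{j,v}^2\ge1/c$. For a population built as in A.6, replacing $p_j$ by $\tilde p_j$ adds at most $2d$. Averaging over $j$ gives
$$\sum_A\iota(A)\le2\Big(1-\frac1c\Big)\delta N+2d.\tag{9}$$

Let $G=(c-1)\sqrt m/200$, and apply Lemma 4 with
$$\eta=\min\{1/6,\ (G^d\delta)^{1/(d+1)}\}.$$
At most $N(\eta/G)^d\le\delta N/\eta$ classes have more than $(G/\eta)^d$ users. Every other class has $\iota(A)\ge\eta$, so by (9) there are at most $3\delta N/\eta$ of them. Therefore
$$K^*\le\frac{4\delta N}\eta=4N\max\{6\delta,\ (\delta/G)^{d/(d+1)}\}.$$

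Finally, $((c-1)\sqrt m)^{1/(d+1)}\le d^{1/(d+1)}\le3/2$ and $c-1\ge c/2$. Hence $G^{-d/(d+1)}\le600/(c\sqrt m)$, and $K^*\le2400\,\Phi N$. □

### A.8 Proof of Theorem 3

Put $L=\ln(1/\delta)$. Here $d=m$, and $N\ge24m/\delta$ holds for all small δ.

(a) Eventually $m+1\le(1-\xi/2)m_0$. Theorem 2(a) then gives
$$\frac{K_{\min}}{\delta N}\ge\frac{e^{L/(m+1)}}{200\sqrt m}\ge\frac{L^{1/(2-\xi)}}{200\sqrt{2L}}\longrightarrow\infty.$$

(b) Lemma 2 gives $K_{\min}\ge(1-o(1))\delta N$. It remains to construct a matching population.

Kronecker products give Hadamard matrices of all orders $2^a12^b$. Since $\log_212$ is irrational, the ratio of consecutive numbers of this form tends to 1. For small δ we may therefore choose a Hadamard order $n$ with
$$(1+\xi/2)m_0\le n-1\le(1+\xi)m_0.$$
It suffices to construct $n-1$ attributes, because duplicating an attribute changes neither capacity nor balance.

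Apply Steps 1–3 of A.6 with a single gadget of order $n$, and with
$$g=1,\qquad\nu=n,\qquad\gamma=1/\ln n,\qquad\eta=1-4\gamma/3.$$
By (7), $\iota(A)\ge\eta$ whenever $\gamma n\le|A|\le Q:=(\gamma\sqrt n/50)^{n-1}$.

Now let $1\le|A|\le\gamma n$, and use the notation of Step 5. Some cell $t$ is occupied, and it has $x_t\ge1-4\gamma/3=\eta$. Because $g=1$, we have $\sum_tx_t=0$, and so
$$\sum_j\tilde\Delta_{j,1}=\frac n2\sum_{t\ne0}x_t=-\frac n2x_0.$$
Thus (8) holds for $t=0$ as well. It follows that $\iota(A)\ge\frac n{n-1}\eta\ge\eta$.

Every nonempty set of at most $Q$ users therefore has $\iota(A)\ge\eta$. By (9) with $c=2$,
$$K^*\le\frac{\delta N+2m}\eta+\frac NQ.$$
The first term is $(1+o(1))\delta N$. For the second, $\ln n=(1-o(1))\ln L$ gives
$$\ln Q=(n-1)\big(\tfrac12-o(1)\big)\ln n\ge(1+\xi/2-o(1))L.$$
Hence $N/Q=o(\delta N)$, which completes the proof. □
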